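# Graphical Screening in Polynomial Time at Any Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time estimator of a Gaussian precision matrix that adapts to the sparsity of every walk-summable model. This class contains all attractive models and all convex aggregates of tree models. With $p$ variables, $s$ edges and $n$ observations, the Kullback–Leibler loss is of order $\min\{(p+s)/n,\ p/\sqrt n\}$ up to logarithmic factors, which is the minimax rate. No condition is placed on eigenvalues, degrees, treewidth or edge strengths, and $n$ may be polylogarithmic in $p$. For an arbitrary covariance matrix the estimator satisfies an oracle inequality, and a variant satisfies a sharp one once $n\ge Cp$. The main tool is a structure theorem: every walk-summable covariance matrix is spectrally within a polylogarithmic factor of some $\Phi\Phi^T$, where $\Phi$ has polylogarithmically many nonzero entries in each row.

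## 1 Introduction

A Gaussian graphical model records the conditional independences of a random vector in the zeros of its precision matrix. Suppose that we observe $n$ independent copies of $X\sim\mathcal N_p(0,\Sigma)$. We measure the error of a positive definite matrix $\Theta$ by
$$
\mathrm{KL}(\Theta)=\operatorname{tr}(\Theta\Sigma)-\log\det(\Theta\Sigma)-p,
$$
which is twice the Kullback–Leibler divergence of the fitted law from the true one. A graph with $s$ edges has $p+s$ parameters. One therefore hopes for a loss of about $(p+s)/n$, even when the graph is unknown.

In regression, Exponential Screening [2] attains the analogous rate for every design by averaging over all sparsity patterns. Liu [1] carried the method over to graphs. His graphical Exponential Screening (gES) estimator is within
$$
O_P\big(s\log p/n+p(\log p/n)^{(1-q)/2}\big)
$$
of the best fitted graph, provided that the rows of $\Sigma$ lie in a fixed $\ell_q$ ball and that all fitted precision matrices have trace $O_P(p)$. The second term is at least $p/\sqrt n$, however sparse the graph is. Moreover, the average has exponentially many terms, and its Metropolis approximation comes without a bound on the running time.

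Convex methods such as the graphical lasso [3] reach the rate $(p+s)\log p/n$ under eigenvalue bounds [4]. Without such bounds, nearly $p+s$ observations suffice in total variation by an exhaustive search [5]. An efficient method of this quality is known for trees [6].

Linear aggregation, as in gES, points to a much larger class. The closed convex hull of the precision matrices of trees is the cone of *walk-summable* matrices [7], boundary included. It contains all attractive (MTP$_2$) models and Gaussian free fields, on every graph and at every condition number.

For attractive models, Soloff, Guntuboyina and Jordan [8] prove the rate $p\sqrt{\log p/n}$, a bound that does not improve with sparsity. Kelner, Koehler, Meka and Moitra [9] recover walk-summable graphs without eigenvalue bounds, but their sample size depends on the degree and on the weakest partial correlation. To our knowledge, the polynomial-time guarantees that are uniform over this class require $n$ of order $p^2$ to reach a constant loss, even when $s=O(p)$.

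In this paper we reduce that requirement to $p+s$, up to logarithmic factors. We also prove oracle inequalities that assume nothing about $\Sigma$. Our estimator is an aggregate of graphical lasso fits. Each fit penalizes $\Phi^T\Theta\Phi$ in place of $\Theta$, where $\Phi$ is a row-sparse approximate square root of the previous fitted covariance.

The use of a sparse square root to precondition the lasso is due to Kelner, Koehler, Meka and Rohatgi [10], who treat regression with covariates of small treewidth. Related factorizations are known for elliptic operators on Euclidean domains [11, 12]. We show that they exist for every walk-summable matrix. The construction combines three known devices: a random elimination order [13], dyadic level sets of harmonic functions [14], and sampling by leverage [15]. We then show that $\Phi$ can be learned together with the model, even when $p\gg n$. The step from an optimality condition to an oracle inequality follows [16].

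Section 2 defines the estimator and Section 3 states its properties. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2 Multiscale Screening Estimator

### 2.1 Notations and preliminaries

For symmetric matrices, write $\langle A,B\rangle=\operatorname{tr}(AB)$. Let $|A|_1$ be the sum of the absolute entries of $A$, and let $s(A)$ be its number of nonzero entries above the diagonal. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $p\ge2$, $\delta\in(0,1)$, and
$$
\ell=\lceil\log_2(4pn/\delta)\rceil,\qquad L=3072\,\ell^3 .
$$

Let $\mathcal K$ be the closed convex cone of finite sums $\sum_e a_ea_e^T$ in which each $a_e\in\mathbb R^p$ has at most two nonzero entries. We call its members walk-summable. By [17], a symmetric matrix $\Omega$ lies in $\mathcal K$ if and only if $D\Omega D$ is diagonally dominant, with nonnegative diagonal, for some positive diagonal matrix $D$.

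A positive definite matrix supported on a forest lies in $\mathcal K$, as one sees by eliminating leaves. Conversely, each $a_ea_e^T$ is a limit of such matrices. This is the convex hull description given above.

The model class $\mathcal C$ may be either $\mathcal K$ or its subcone of matrices with nonpositive off-diagonal entries. The second choice gives the attractive models.

**Definition 2.1.** Let $\Omega\in\mathcal K$ be positive definite. A matrix $\Phi=(\phi_1,\dots,\phi_N)\in\mathbb R^{p\times N}$ with $N\le pL$ is a *sparse frame* for $\Omega$ if

- (F1) every row of $\Phi$ has at most $L$ nonzero entries;
- (F2) $\phi_\alpha^T\Omega\phi_\alpha\le1$ for every $\alpha$;
- (F3) $\Phi\Phi^T\succeq4\ell\,\Omega^{-1}$.

Suppose that (F1) holds and $\Theta\in\mathcal K$. Then $Z=\Phi^T\Theta\Phi$ is a sum of matrices $zz^T$ in which each $z$ has at most $2L$ nonzero entries. By the Cauchy–Schwarz inequality, for every index set $A$,
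$$
Z\preceq2L\operatorname{diag}(Z),\qquad
\sum_{\alpha\in A}\sum_{\alpha'}|Z_{\alpha\alpha'}|\le2L\Big(\operatorname{tr}Z\sum_{\alpha\in A}Z_{\alpha\alpha}\Big)^{1/2}. \tag{1}
$$
Taking $\Theta=\Omega$ shows that a sparse frame satisfies
$$
4\ell\,\Omega^{-1}\preceq\Phi\Phi^T\preceq2L\,\Omega^{-1}. \tag{2}
$$
Also, $Z$ has at most $(p+2s(\Theta))L^2$ nonzero entries. A sparse frame thus nearly whitens $\Omega$ while keeping every sparse matrix sparse.

### 2.2 Aggregation method

Form $\ell+1$ disjoint subsamples of size $n'=\lfloor n/(\ell+1)\rfloor$, with uncentered empirical covariance matrices $\widehat\Sigma^{(0)},\dots,\widehat\Sigma^{(\ell)}$. For a sufficiently large absolute constant $C_0$, put
$$
\varepsilon=C_0\ell/\sqrt n,\qquad\lambda=2\varepsilon/\ell^2 .
$$

**Definition 2.2.** Let $\Phi_0=0$. For $j=0,\dots,\ell$, define
$$
\widehat\Theta_j=\underset{\Theta\in\mathcal C,\ \Theta\succ0}{\operatorname{argmin}}\Big\{\langle\Theta,\widehat\Sigma^{(j)}\rangle-\log\det\Theta+\lambda\,|\Phi_j^T\Theta\Phi_j|_1\Big\}, \tag{3}
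$$
where for $j\ge1$ the matrix $\Phi_j$ is the output of Algorithm 2.1 on input $\widehat\Theta_{j-1}$. The *multiscale screening estimator* is
$$
\widehat\Theta_{\rm MS}=\sum_{j=1}^{\ell}w_j\widehat\Theta_j,\qquad w_j=\frac{2^j}{2^{\ell+1}-2}.
$$

If $n'\ge2$, all $2\times2$ principal submatrices of $\widehat\Sigma^{(j)}$ are almost surely positive definite. The objective in (3) is then coercive and strictly convex on its domain, so it has a unique minimizer.

When $n\ge p$ we also use a capped version. Let $\widehat\Sigma$ be the empirical covariance matrix of the whole sample. Define $\operatorname{cap}(\Theta)$ by replacing each eigenvalue $t$ of $\widehat\Sigma^{1/2}\Theta\widehat\Sigma^{1/2}$ with $t\wedge4$ and transforming back. Set
$$
\widehat\Theta_{\rm cap}=\sum_{j=1}^\ell w_j\operatorname{cap}(\widehat\Theta_j).
$$

### 2.3 Frame algorithm

For a set $S$ of vertices and $v\in S$, let $h_v^S\in\mathbb R^p$ be the vector that equals $1$ at $v$, vanishes on $S\setminus\{v\}$, and satisfies $(\Omega h_v^S)(x)=0$ for $x\notin S$. In the model with precision $\Omega$, the number $h_v^S(x)$ is the coefficient of $X_v$ in the regression of $X_x$ on $X_S$. Define the dyadic slices
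$$
\rho_k(t)=\operatorname{sign}(t)\min\{(|t|-2^{-k})_+,\,2^{-k}\},\qquad k=1,\dots,\ell,
$$
which act on vectors entry by entry.

**Algorithm 2.1.** The input is a positive definite $\Omega\in\mathcal K$.

- (S1) Find, by linear programming, a positive diagonal $D$ such that $D\Omega D$ is diagonally dominant. Replace $\Omega$ by $D\Omega D$.
- (S2) Draw a uniformly random ordering $v_1,\dots,v_p$ of the vertices. Put $S_i=\{v_1,\dots,v_i\}$ and $h_i=h_{v_i}^{S_i}$.
- (S3) Put $\phi_{ik}=2^{k/2}\rho_k(h_i)/(h_i^T\Omega h_i)^{1/2}$.
- (S4) Make $128\ell^2$ copies of each $\phi_{ik}$, and keep each copy independently with probability $2^{-k}$.
- (S5) Return the kept vectors, multiplied by $D$, as the columns of $\Phi$.

**Theorem 2.1.** *For every positive definite $\Omega\in\mathcal K$, Algorithm 2.1 returns a sparse frame with probability at least $1-e^{-3\ell}$.*

The proof uses only that $2^\ell\ge4p$. Hence every walk-summable covariance matrix has a square root with $O(\log^3p)$ entries per row that is accurate to a spectral factor $O(\log^2p)$.

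The cone $\mathcal K$ is parametrized by one positive semidefinite $2\times2$ block for each pair of vertices. Each program (3) is therefore a determinant maximization problem with $O(p^2\ell^6)$ variables, which interior-point methods solve to any prescribed accuracy in polynomial time [18]. As is customary, we analyze the exact minimizers.

## 3 Theoretical Properties

In this section $\Sigma\succ0$ is arbitrary. The remainder term attached to a matrix $\Theta$ is
$$
r(\Theta)=\min\Big\{\frac{\ell^{10}\,(p+s(\Theta))}{n},\ \frac{\ell^5p}{\sqrt n}\Big\}.
$$

Fix a positive definite $\Theta^*\in\mathcal C$ with which to compete. For $\Theta\succ0$, let $\mu_i$ be the eigenvalues of $\Theta^{-1}\Theta^*$ and $t_i$ those of $\Theta\Sigma$. With $d(t)=t-1-\log t$, define
$$
B(\Theta)=\sum_id(\mu_i),\qquad\beta(\Theta)=\sum_i(\mu_i-2)_+,\qquad\nu(\Theta)=\sum_i(t_i-8)_+ .
$$
Thus $\beta$ measures the directions in which $\Theta$ is much too small, and $\nu$ those in which it is much too large. Since $(t-2)_+\le2d(t)$,
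$$
\beta(\Theta)\le2B(\Theta),\qquad\nu(\Theta)\le\min\{2\,\mathrm{KL}(\Theta),\ \langle\Theta,\Sigma\rangle\}. \tag{4}
$$

When $p\gg n$, a pilot estimate may be badly wrong in some directions. The next proposition shows that one round of (3) tolerates errors of both kinds.

**Proposition 3.1.** *Let $n\ge C\ell^{10}$. Fix a positive definite $\Omega\in\mathcal K$ and a sparse frame $\Phi$ for it. Let $\widehat\Theta$ solve (3) with this frame and one subsample. With probability at least $1-e^{-3\ell}$, we have $\langle\widehat\Theta,\Sigma\rangle\le2p$ and*
$$
\begin{aligned}
&(1+2\varepsilon)\big(\mathrm{KL}(\widehat\Theta)-\mathrm{KL}(\Theta^*)\big)+B(\widehat\Theta)\\
&\qquad\le\tfrac18\big(B(\widehat\Theta)+\beta(\Omega)\big)+Cr(\Theta^*)+C\varepsilon\sqrt{p\big(\nu(\widehat\Theta)+\nu(\Omega)\big)} .
\end{aligned} \tag{5}
$$

Summing over the rounds gives the main result.

**Theorem 3.1.** *For every $\Sigma\succ0$ and $n\ge C\ell^{10}$, the following hold with probability at least $1-\delta$. The infima are over all positive definite $\Theta\in\mathcal C$.*

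*(i) The estimator $\widehat\Theta_{\rm MS}$ belongs to $\mathcal C$, and*
$$
\mathrm{KL}(\widehat\Theta_{\rm MS})\le\inf_\Theta\Big\{\mathrm{KL}(\Theta)+Cr(\Theta)+C\ell\sqrt{\frac{p\,(\mathrm{KL}(\Theta)\wedge p)}{n}}\Big\}.
$$
*In particular, if $\Sigma^{-1}\in\mathcal C$, then $\mathrm{KL}(\widehat\Theta_{\rm MS})\le Cr(\Sigma^{-1})$.*

*(ii) If in addition $n\ge Cp$, then*
$$
\mathrm{KL}(\widehat\Theta_{\rm cap})\le\inf_\Theta\big\{\mathrm{KL}(\Theta)+Cr(\Theta)\big\}.
$$

For every $\eta\in(0,1]$, part (i) implies the bound $\inf_\Theta\{(1+\eta)\mathrm{KL}(\Theta)+Cr(\Theta)/\eta\}$.

Part (ii) shows that $(p+s)/\eta$ observations, up to logarithmic factors, suffice to come within $\eta$ of the best walk-summable model with $s$ edges. By comparison, a method that must return a tree needs $n$ of order $p^2/\eta^2$ to come within $\eta$ of the best tree [6].

The infimum covers every gES dictionary whose members lie in $\mathcal K$, such as the maximum likelihood fits of all forests. Neither the covariance sparsity nor the trace assumption of [1] is needed.

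The remainder cannot be improved by more than logarithmic factors, at any sparsity level or computational cost.

**Proposition 3.2.** *Let $p\ge8$ and $0\le s\le\binom p2$. For every estimator $\widehat\Theta$ there is an attractive model with at most $s$ edges under which*
$$
\mathbb E\,\mathrm{KL}(\widehat\Theta)\ge c\min\{(p+s)/n,\ p/\sqrt n\}.
$$

## 4 Examples

We report no simulations. The first two examples show difficulties that Theorem 3.1 overcomes, and the third shows the limit of Theorem 2.1.

**A strong edge.** Let $p=2$, with correlation $1-\tau$. On the correlation scale, the graphical lasso with a fixed penalty $\lambda'\in(0,1)$ returns a correlation of at most $1-\lambda'$. Its loss tends to infinity as $\tau\to0$. The bounds of Theorem 3.1 do not depend on $\tau$.

**A weak edge that matters.** Take the path $1,\dots,p$ with unit weights, where $p\ge3$, and add the edge $\{1,p\}$ with weight $1/(p-1)$. Let $\Sigma^{-1}$ be the Laplacian of this cycle plus $\tau I$, and let $\tau\to0$.

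The added edge has limiting partial correlation $1/p$, so guarantees based on the weakest edge require $n\gtrsim p^2$. Yet the edge cannot be dropped. The variance of $X_1-X_p$ tends to $(p-1)/2$, whereas under the best model on the path it tends to $p-3/2$. The loss of that model is therefore bounded away from zero. Theorem 3.1 gives a loss of $O(p\ell^{10}/n)$.

**Three entries in place of two.** Let $u\ge2$, and take a polynomial of degree less than $u$ with independent standard normal coefficients. Evaluate it at $1,\dots,2u$ by Horner's rule, adding independent $\mathcal N(0,\tau)$ noise at each step. The coefficients and computed values form a Gaussian vector with $p\le2u^2$. Its precision matrix is a sum of matrices $aa^T$ in which each $a$ has at most three nonzero entries.

We claim that for any $K$ and all small $\tau$, every $\Phi$ with $\Sigma\preceq\Phi\Phi^T\preceq K\Sigma$ has a row with more than $u/2$ nonzero entries. Suppose not. Restrict $\Phi$ to the $2u$ output rows, discard zero columns, and pass to a subsequential limit as $\tau\to0$. The limit has at most $u^2$ nonzero entries, and its column space consists of the value vectors of polynomials of degree less than $u$. It therefore has at least $u$ nonzero columns, each with at least $u+1$ nonzero entries. This is a contradiction.

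## 5 Conclusion

On the convex hull of the tree models, the adaptation to sparsity that graphical aggregation aims for can be achieved in polynomial time, at the minimax rate up to logarithms, and at any condition number.

The result has limits. The logarithmic factors and constants are far too large for practical use. The estimator need not be sparse, and it does not recover the graph. Part (ii) of Theorem 3.1 is proved only for $n\ge Cp$. Finally, the last example shows that competing with all sparse precision matrices would require a different idea.

## A Appendix

### A.1 Proof of Theorem 2.1

If $\Phi$ is a sparse frame for $D\Omega D$, then $D\Phi$ is one for $\Omega$. So assume that $\Omega$ is diagonally dominant. Write $\mathcal E(f)=f^T\Omega f$. This form is a nonnegative combination of terms $(f(x)\pm f(y))^2$ and $f(x)^2$. If $\rho$ is odd, nondecreasing and 1-Lipschitz, a comparison term by term gives
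$$
\mathcal E(\rho(f))\le\rho(f)^T\Omega f\le\mathcal E(f). \tag{6}
$$

*Step 1: regression coefficients.* For any signs $\sigma_v$, the vector $\sum_{v\in S}\sigma_vh_v^S$ is the unique minimizer of $\mathcal E$ among vectors equal to $\sigma$ on $S$. By (6), clipping it to $[-1,1]$ does not increase $\mathcal E$, so its entries already lie in $[-1,1]$. Hence
$$
\sum_{v\in S}|h_v^S(x)|\le1\quad\text{for all }x\text{ and }S. \tag{7}
$$

Reveal the ordering backwards. Given $v_p,\dots,v_{i+1}$, the set $S_i$ and the vectors $h_{i+1},\dots,h_p$ are determined, and $v_i$ is uniform on $S_i$. By (7), the variable $|h_i(x)|$ lies in $[0,1]$ and has conditional mean at most $1/i$. Since $e^y\le1+2y$ on $[0,1]$,
$$
\mathbb E\exp\Big(\sum_i|h_i(x)|\Big)\le\prod_{i=1}^p\Big(1+\frac2i\Big)=\frac{(p+1)(p+2)}2\le e^{2\ell}.
$$
Thus, with probability at least $1-pe^{-4\ell}$,
$$
\sum_i|h_i(x)|\le6\ell\quad\text{for all }x. \tag{8}
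$$
Fix an ordering for which (8) holds.

*Step 2: energy of a slice.* The vector $\Omega h_i$ vanishes outside $S_i$, and $\rho(h_i)$ vanishes on $S_i\setminus\{v_i\}$. So (6) gives
$$
\mathcal E(\rho(h_i))\le\rho(1)\,(\Omega h_i)(v_i)=\rho(1)\,\mathcal E(h_i). \tag{9}
$$
Since $\rho_k(1)=2^{-k}$, we obtain $\mathcal E(\phi_{ik})\le1$. This is (F2).

*Step 3: the lower bound.* For $i<i'$, the vector $h_{i'}$ vanishes on $S_i$, so $h_{i'}^T\Omega h_i=0$. The vectors $g_i=h_i/\sqrt{\mathcal E(h_i)}$ are therefore an $\Omega$-orthonormal basis, and $\sum_ig_ig_i^T=\Omega^{-1}$.

Let $\rho_0(t)=\operatorname{sign}(t)(|t|\wedge2^{-\ell})$. For $|t|\le1$ we have $t=\sum_{k=0}^\ell\rho_k(t)$. Hence
$$
g_i=b_i+\sum_{k=1}^\ell2^{-k/2}\phi_{ik},\qquad b_i=\rho_0(h_i)/\sqrt{\mathcal E(h_i)}.
$$
By (9), $\mathcal E(b_i)\le2^{-\ell}$, so $\sum_ib_ib_i^T\preceq p2^{-\ell}\Omega^{-1}\preceq\frac14\Omega^{-1}$. The Cauchy–Schwarz inequality now gives
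$$
\Omega^{-1}\preceq\tfrac12\Omega^{-1}+2\ell\sum_{i,k}2^{-k}\phi_{ik}\phi_{ik}^T .
$$
Taking the expectation over step (S4), we conclude that $\mathbb E\,\Phi\Phi^T\succeq32\ell\,\Omega^{-1}$.

The matrix Chernoff inequality [19] states the following. If $Y_\alpha$ are independent $p\times p$ matrices with $0\preceq Y_\alpha\preceq I$ and $\sum\mathbb EY_\alpha\succeq\mu I$, then $\sum Y_\alpha\succeq(\mu/2)I$ with probability at least $1-pe^{-\mu/8}$. Apply it with $Y_\alpha=\Omega^{1/2}\phi\phi^T\Omega^{1/2}$ for a kept copy $\phi$, and $Y_\alpha=0$ for a discarded one. Then (F3) fails with probability at most $pe^{-4\ell}$.

*Step 4: sparsity.* The entry $\phi_{ik}(x)$ is nonzero only if $2^{-k}<|h_i(x)|$. By (8), the expected number of nonzero entries in row $x$ is at most
$$
128\ell^2\sum_i\ \sum_{k:\,2^{-k}<|h_i(x)|}2^{-k}\le256\ell^2\sum_i|h_i(x)|\le L/2 .
$$
By the scalar Chernoff bound, this number exceeds $L$ with probability at most $e^{-L/6}\le e^{-4\ell}$. Also $N\le128\ell^3p\le pL$. The total failure probability is at most $3pe^{-4\ell}\le e^{-3\ell}$. ∎

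### A.2 Proof of Proposition 3.1

We begin with a deterministic lemma. It plays the role of a restricted eigenvalue condition.

**Lemma A.1.** *Let $\Phi$ be a sparse frame for $\Omega$, and let $\Theta\in\mathcal K$ be positive definite. Put $Z=\Phi^T\Theta\Phi$, $Z^*=\Phi^T\Theta^*\Phi$, $s=s(\Theta^*)$ and $b=\beta(\Omega)+B(\Theta)$. Then*
$$
T:=\sum_{\alpha,\alpha'}\min\big\{|Z^*_{\alpha\alpha'}|,\,|Z_{\alpha\alpha'}-Z^*_{\alpha\alpha'}|\big\}\le CL^2\Big(\min\big\{\sqrt{(p+s)b},\,p\big\}+b\Big).
$$

*Proof.* Diagonalizing $\Theta^*$ relative to $\Omega$ gives $\Theta^*\preceq2\Omega+P$, where $P\succeq0$ and $\langle P,\Omega^{-1}\rangle=\beta(\Omega)$. By (F2) and (2),
$$
Z^*_{\alpha\alpha}\le2+\phi_\alpha^TP\phi_\alpha,\qquad\sum_\alpha\phi_\alpha^TP\phi_\alpha\le2L\beta(\Omega). \tag{10}
$$
Hence $\operatorname{tr}Z^*\le2L(p+b)$, and (1) gives $T\le|Z^*|_1\le4L^2(p+b)$. This is one of the two bounds.

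For the other, split the indices into
$$
A_1=\{\alpha:Z^*_{\alpha\alpha}>4\},\qquad A_2=\{\alpha\notin A_1:Z_{\alpha\alpha}>16\},
$$
and the remaining set $A_0$. By (10), $\sum_{A_1}Z^*_{\alpha\alpha}\le4L\beta(\Omega)$.

To count $A_2$, let $\Pi'$ be the spectral projection of $\Theta^{-1/2}\Theta^*\Theta^{-1/2}$ onto its eigenvalues below $1/2$. Put $P'=\Theta^{1/2}\Pi'\Theta^{1/2}$. Then
$$
0\preceq P'\preceq\Theta\preceq2\Theta^*+P',
$$
and $\operatorname{rank}P'\le6B(\Theta)$ because $d(1/2)>1/6$.

Let $\widetilde\Phi$ have columns $\phi_\alpha/\sqrt{Z_{\alpha\alpha}}$ for $\alpha\in A_2$. The diagonal entries of $\widetilde\Phi^TP'\widetilde\Phi$ are at least $1-8/16=1/2$. By (1), this matrix is at most $\widetilde\Phi^T\Theta\widetilde\Phi\preceq2LI$. Comparing its trace with its rank gives $|A_2|\le24LB(\Theta)$.

It follows that $\sum_{A_1\cup A_2}Z^*_{\alpha\alpha}\le96Lb$. By (1), the pairs with an index in $A_1\cup A_2$ contribute to $T$ at most
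$$
4L\sqrt{2L(p+b)\cdot96Lb}\le CL^2\big(\sqrt{pb}+b\big).
$$

Finally, (1) gives $(Z+Z^*)_{A_0A_0}\preceq40LI$. Whitening by $\Theta+\Theta^*$, we get
$$
\|(Z-Z^*)_{A_0A_0}\|_F\le40L\Big(\sum_i\Big(\frac{1-\mu_i}{1+\mu_i}\Big)^2\Big)^{1/2}\le40L\sqrt{2B(\Theta)},
$$
where we used the Taylor bound $d(\mu)\ge(\mu-1)^2/(2\max\{1,\mu\}^2)$. Only the nonzero entries of $Z^*$ contribute to $T$, and there are at most $(p+2s)L^2$ of them. So the pairs in $A_0\times A_0$ contribute at most $CL^2\sqrt{(p+s)b}$. ∎

*Proof of the proposition.* Write $\Theta=\widehat\Theta$ and $\Delta=\mathrm{KL}(\Theta)-\mathrm{KL}(\Theta^*)$. Let $\xi$ be the empirical covariance matrix of the subsample minus $\Sigma$. The assumption on $n$ ensures that $\varepsilon\le1/2$.

*Step 1: splitting the observations.* Let $\Pi$ be the spectral projection of $\Sigma^{1/2}\Omega\Sigma^{1/2}$ onto its eigenvalues above $16$. Its rank $q$ is at most $\nu(\Omega)/8$. Write $X=X'+X''$, where $X''=\Sigma^{1/2}\Pi\Sigma^{-1/2}X$. The covariance matrices of the two parts satisfy
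$$
\Sigma'+\Sigma''=\Sigma,\qquad\Sigma'\preceq16\,\Omega^{-1}.
$$
Let $\xi'$ be the empirical covariance matrix of $X'$ minus $\Sigma'$. This splitting is used only in the analysis.

Let $\Psi=(\Phi\Phi^T)^{-1}\Phi$, with columns $\psi_\alpha$, so that $\Phi\Psi^T=I$. By (F3) and (F2),
$$
\psi_\alpha^T\Omega^{-1}\psi_\alpha\le(4\ell)^{-1}\phi_\alpha^T(\Phi\Phi^T)^{-1}\phi_\alpha\le(4\ell)^{-2}.
$$
Hence $\operatorname{Var}(\psi_\alpha^TX')\le\ell^{-2}$.

*Step 2: concentration.* Let $W$ be the empirical covariance matrix of $n'$ standard Gaussian vectors. For a fixed symmetric $Q$ and $1\le t\le n'$, Bernstein's inequality [20] gives
$$
\mathbb P\Big(|\langle Q,W-I\rangle|>C\|Q\|_F\sqrt{t/n'}\Big)\le2e^{-t}.
$$
We take $t$ to be a large constant multiple of $\ell$. Apply the inequality entry by entry to the whitened versions of the vectors
$$
(X'_i,X'_k,X''_i,X''_k)\qquad\text{and}\qquad(\psi_\alpha^TX',\psi_{\alpha'}^TX'),
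$$
of which there are at most $p^2+p^2L^2\le e^{C\ell}$. Apply it once more to $\Sigma^{-1/2}X$, with
$$
Q=G-(I-\Pi)G(I-\Pi),\qquad G=\Sigma^{1/2}\Theta^*\Sigma^{1/2}.
$$
If $C_0$ is large enough, the following hold with probability at least $1-e^{-3\ell}$.

- (a) For any two linear functions of one of the listed vectors, the empirical and true covariances differ by at most $\varepsilon$ times the product of their standard deviations.
- (b) $|\langle\Theta^*,\xi-\xi'\rangle|\le\varepsilon\|Q\|_F$.

We work on this event. Applying (a) to each term $a_ea_e^T$ shows that
$$
|\langle K,\xi\rangle|\le\varepsilon\langle K,\Sigma\rangle\quad\text{for all }K\in\mathcal K. \tag{11}
$$

*Step 3: optimality.* Optimality of $\Theta$ among its positive multiples gives $\langle\Theta,\Sigma+\xi\rangle+\lambda|Z|_1=p$. By (11), $\langle\Theta,\Sigma\rangle\le2p$.

Optimality in the direction of $\Theta^*$ gives
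$$
\langle\Sigma+\xi-\Theta^{-1},\Theta-\Theta^*\rangle\le\lambda(|Z^*|_1-|Z|_1).
$$
Since $\langle\Sigma-\Theta^{-1},\Theta-\Theta^*\rangle=\Delta+B(\Theta)$, this reads
$$
\Delta+B(\Theta)\le\lambda(|Z^*|_1-|Z|_1)-\langle\xi,\Theta-\Theta^*\rangle .
$$
By (a) and Step 1, the entries of $\Psi^T\xi'\Psi$ are at most $\lambda/2$ in absolute value. Therefore
$$
|\langle\xi',\Theta-\Theta^*\rangle|=|\langle\Psi^T\xi'\Psi,\,Z-Z^*\rangle|\le\tfrac\lambda2|Z-Z^*|_1 .
$$
For real numbers, $|z^*|-|z|+\frac12|z-z^*|\le\frac32\min\{|z^*|,|z-z^*|\}$. Thus
$$
\Delta+B(\Theta)\le\tfrac32\lambda T+|\langle\Theta,\xi-\xi'\rangle|+|\langle\Theta^*,\xi-\xi'\rangle| . \tag{12}
$$

*Step 4: the remaining noise at $\Theta$.* We use the variational formula
$$
\sum_i(t_i-8)_+=\max_{0\preceq R\preceq I}\langle R,H-8I\rangle, \tag{13}
$$
valid for any symmetric $H$ with eigenvalues $t_i$. It gives $\langle\Theta,\Sigma''\rangle\le8q+\nu(\Theta)\le\nu(\Omega)+\nu(\Theta)$.

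If $a$ has at most two nonzero entries, (a) gives
$$
|a^T(\xi-\xi')a|\le3\varepsilon\,(a^T\Sigma a)^{1/2}(a^T\Sigma''a)^{1/2}.
$$
Summing over a decomposition of $\Theta\in\mathcal K$ and using Cauchy–Schwarz,
$$
|\langle\Theta,\xi-\xi'\rangle|\le3\varepsilon\sqrt{2p\big(\nu(\Omega)+\nu(\Theta)\big)} . \tag{14}
$$

*Step 5: the remaining noise at $\Theta^*$.* The matrix $G$ is the sum of a matrix of spectral norm at most $8$ and one of Frobenius norm at most $\nu(\Theta^*)$. So
$$
\|Q\|_F\le2\|G\Pi\|_F\le16\sqrt q+2\nu(\Theta^*). \tag{15}
$$

To bound $\nu(\Theta^*)$, let $R_+$ and $R_-$ be the positive and negative parts of $\Theta^{-1/2}\Theta^*\Theta^{-1/2}-I$. Put $P_\pm=\Theta^{1/2}R_\pm\Theta^{1/2}$, so that $\Theta^*-\Theta=P_+-P_-$. Note that $0\preceq R_-\preceq I$.

Both $(1-\mu)_+^2$ and $(\log\mu)_+^2$ are at most $2d(\mu)$. Hence $\operatorname{tr}R_-$ and $\sum_i\log\mu_i$ are both at most $\sqrt{2pB(\Theta)}$. Using (13) twice, and then the definition of $\mathrm{KL}$,
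$$
\begin{aligned}
\nu(\Theta^*)&\le\nu(\Theta)+\langle P_+,\Sigma\rangle,\\
\langle P_-,\Sigma\rangle&\le8\operatorname{tr}R_-+\nu(\Theta),\\
\langle P_+-P_-,\Sigma\rangle&=-\Delta+\textstyle\sum_i\log\mu_i .
\end{aligned}
$$
Together these give $\nu(\Theta^*)\le2\nu(\Theta)+9\sqrt{2pB(\Theta)}-\Delta$. Since $\nu(\Theta)\le2p$, it follows from (b) and (15) that
$$
|\langle\Theta^*,\xi-\xi'\rangle|\le C\varepsilon\sqrt{p\big(\nu(\Omega)+\nu(\Theta)\big)}+C\varepsilon\sqrt{pB(\Theta)}-2\varepsilon\Delta . \tag{16}
$$

*Step 6: conclusion.* Put $\gamma=\ell^5/\sqrt n$, which is as small as we wish by the assumption on $n$. Then $\lambda L^2\le C\gamma$ and $\varepsilon^2p\le Cr(\Theta^*)$. By Lemma A.1 and the inequality between arithmetic and geometric means,
$$
\tfrac32\lambda T+C\varepsilon\sqrt{pB(\Theta)}\le\tfrac18b+C\min\{\gamma^2(p+s),\,\gamma p\}=\tfrac18b+Cr(\Theta^*).
$$
Substituting this bound, (14) and (16) into (12) proves (5). ∎

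### A.3 Proof of Theorem 3.1

It suffices to prove each bound against one fixed $\Theta^*$, with probability at least $1-\delta/2$. Indeed, we may then choose $\Theta^*$ within $p/n$ of the infimum, and absorb this slack because $r\ge p/n$. Rescaling $\Theta^*$ so that $\langle\Theta^*,\Sigma\rangle=p$ does not increase its loss or change its graph, so we assume this normalization.

Write $B_j,\beta_j,\nu_j$ for the values of $B,\beta,\nu$ at $\widehat\Theta_j$.

*The initial fit.* Inequality (11) holds for subsample $0$ with probability at least $1-e^{-3\ell}$. The optimality conditions of the unpenalized program give
$$
\langle\widehat\Theta_0,\widehat\Sigma^{(0)}\rangle=p,\qquad\langle\widehat\Theta_0^{-1},\Theta^*\rangle\le\langle\widehat\Sigma^{(0)},\Theta^*\rangle\le2p .
$$
Hence $\nu_0\le2p$ and $\beta_0\le2p$.

*Summing the rounds.* In round $j\ge1$, condition on all earlier rounds and apply Theorem 2.1 with $\Omega=\widehat\Theta_{j-1}$. Then condition also on $\Phi_j$ and apply Proposition 3.1. Including one further event needed for (ii), the total failure probability is at most $(2\ell+2)e^{-3\ell}\le\delta/2$.

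Put
$$
x=\sum_{j=1}^\ell w_j\mathrm{KL}(\widehat\Theta_j)-\mathrm{KL}(\Theta^*),\qquad\bar\nu=\sum_{j=1}^\ell w_j\nu_j .
$$
We have $w_{j+1}=2w_j$ and $w_1\le1/(pn)$. With (4), this gives
$$
\sum_{j=1}^\ell w_j\beta_{j-1}\le4\sum_{j=1}^\ell w_jB_j+\frac2n,\qquad\sum_{j=1}^\ell w_j\nu_{j-1}\le2\bar\nu+\frac2n .
$$
Multiply (5) by $w_j$ and sum. The quantity $\sum_jw_jB_j\ge0$ has coefficient $1$ on the left and at most $5/8$ on the right, so it can be dropped. By concavity of the square root,
$$
x\le Cr(\Theta^*)+C\varepsilon\sqrt{p\bar\nu}. \tag{17}
$$

*Part (i).* By (4), $\bar\nu\le2\min\{\mathrm{KL}(\Theta^*)+x,\ p\}$. If $x\ge0$, then (17) gives
$$
x\le Cr(\Theta^*)+C\varepsilon\sqrt{p\,(\mathrm{KL}(\Theta^*)\wedge p)}+\tfrac12x+C\varepsilon^2p .
$$
Since $\varepsilon^2p\le Cr(\Theta^*)$, this bounds $x$ as required. The case $x<0$ is immediate. By convexity, $\widehat\Theta_{\rm MS}\in\mathcal C$ and $\mathrm{KL}(\widehat\Theta_{\rm MS})\le\mathrm{KL}(\Theta^*)+x$.

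*Part (ii).* If $n\ge C(p+\ell)$, then $\frac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma$ with probability at least $1-e^{-3\ell}$ [20, Theorem 4.6.1].

On this event, take any $\Theta\succ0$. Let $\hat t_i$ and $t_i$ be the ordered eigenvalues of $\Theta\widehat\Sigma$ and $\Theta\Sigma$, so that $\hat t_i\ge t_i/2$. Capping lowers $\langle\Theta,\Sigma\rangle$ by at least $\frac12\sum_i(\hat t_i-4)_+$. It raises $-\log\det\Theta$ by
$$
\sum_i\big(\log(\hat t_i/4)\big)_+\le\tfrac14\sum_i(\hat t_i-4)_+ .
$$
Therefore $\mathrm{KL}(\operatorname{cap}(\Theta))\le\mathrm{KL}(\Theta)-\nu(\Theta)/8$. By convexity and (17),
$$
\mathrm{KL}(\widehat\Theta_{\rm cap})-\mathrm{KL}(\Theta^*)\le Cr(\Theta^*)+C\varepsilon\sqrt{p\bar\nu}-\bar\nu/8\le Cr(\Theta^*).\qquad∎
$$

### A.4 Proof of Proposition 3.2

This is a standard application of Fano's method. The band graph $0<|i-j|\le\lceil\sqrt n\rceil$ has degree at most $4\sqrt n$ and at least $\frac p2\min\{\sqrt n,p-1\}$ edges. Keep $s$ of its edges, or all of them if there are fewer. Together with the diagonal, this gives $m\ge\frac12\min\{p+s,\,p\sqrt n\}$ positions. Let $E_1,\dots,E_m$ be their symmetric indicator matrices, and define
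$$
\Theta_\omega=I-\frac{c_1}{\sqrt n}\sum_k\omega_kE_k,\qquad\omega\in\{0,1\}^m .
$$
For $c_1\le1/10$, these are diagonally dominant attractive models with spectrum in $[1/2,3/2]$.

Since $m\ge8$, the Varshamov–Gilbert lemma [21, Lemma 2.9] provides the zero vector and at least $2^{m/8}$ other vectors $\omega$, at pairwise Hamming distance at least $m/8$. Take two of them, with covariance matrices $\Sigma_\omega$ and $\Sigma_{\omega'}$. The losses of any single matrix under these two models add up to at least
$$
2\log\det\frac{\Sigma_\omega+\Sigma_{\omega'}}2-\log\det\Sigma_\omega-\log\det\Sigma_{\omega'}\ge c\|\Theta_\omega-\Theta_{\omega'}\|_F^2\ge c\,c_1^2\,\frac mn .
$$
An estimator whose loss is below half of this last quantity therefore identifies $\omega$.

On the other hand, the divergence between the laws of the sample under $\Theta_\omega$ and under $I$ is at most $Cc_1^2m$. For small $c_1$, this is less than one tenth of $\log2^{m/8}$. By Fano's inequality [21, Chapter 2], every test then errs with probability bounded away from zero for some $\omega$. This proves the bound. ∎
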